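# Exact Approximation Thresholds for Hierarchical Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models of heterogeneous federated learning (FL) minimize a server's loss plus a penalty on the distances between the global model and the clients' personalized models. This bilevel problem is nonsmooth and nonconvex, and its known guarantees concern stationarity. We determine how well it can be solved globally. For a $\mu$-strongly convex server loss, a quadratic penalty of weight $\lambda$, and convex clients with proximal personalization, the best possible approximation factor is exactly $\frac12(1+\sqrt{1+\lambda/\mu})$. A federated method attains this factor, up to an additive error $\epsilon$, in $\mathcal O(\log(1/\epsilon))$ rounds, with no explicit dependence on the dimension and no dissimilarity condition. Every smaller factor is NP-hard and requires exponentially many queries. We also find the exact threshold for general strongly convex lower levels and for every monotone, locally Lipschitz rule that aggregates the distances. This includes ball constraints that move with the global model.

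## I. Introduction

In FL [2], clients train a model together while keeping their data local. When their data differ, a single model may serve them poorly. Common remedies are proximal regularization [3] and personalization [4]. Qiu, Kim, and Yousefian [1] combine personalization with training on the server's own data through the problem

$$
\min_{x\in\mathbb R^n}\ f(x)\triangleq f_1(x)+\frac1m\sum_{i=1}^m f_2(x,y_i(x)),\qquad y_i(x)=\arg\min_{y\in Y_i(x)}h_i(x,y). \tag{1}
$$

Here $f_1$ is the server's expected loss, $h_i$ is the expected loss of client $i$, and $f_2$ penalizes disagreement. Their principal examples are the quadratic penalty $f_2(x,y)=\frac\lambda2\|x-y\|^2$, proximal local objectives, and the moving balls $Y_i(x)=\{y:\|y-x\|\le\rho_i\}$. Their zeroth-order method, ZO-HFL, reduces the expected squared gradient of an $\eta$-smoothed objective to $\epsilon$ in $\mathcal O(n^4\eta^{-4}\epsilon^{-2})$ rounds.

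Stationarity is also the target of other implicit zeroth-order schemes [5], [6] and of recent first-order bilevel methods [7], [8]. It can say little about the objective value. In the appendix we give an instance of (1) where the server and all clients share a minimizer and the optimal value is zero, yet a strict local minimum has value $540$.

Less is known about global solutions. General bilevel programs are intractable [10], and global convergence has been proved under Polyak–Łojasiewicz conditions [9]. Approximation algorithms exist for continuous network design [11], [12] and for some integer lower levels [13]. To our knowledge, neither an approximation factor nor a matching hardness result was known for (1). This leaves a basic question: *How close to the global optimum of the hierarchical model can an efficient method get?*

To cover nonstandard aggregation, we also study

$$
\min_{x\in\mathbb R^n}\ f(x)\triangleq f_1(x)+\Phi(d(x)),\qquad d_i(x)\triangleq\|x-y_i(x)\|, \tag{2}
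$$

where $\Phi$ is nondecreasing in each coordinate. Averages, maxima, medians, and trimmed means are all allowed.

Our contributions are the following. (i) For the quadratic penalty, we give a method that converges linearly to a point within an explicit factor $\alpha$ of the optimum. It uses stochastic and nonidentical local steps. For convex Lipschitz penalties it attains an explicit additive error (Theorem 1). (ii) For every $\Phi$, we identify a factor $\alpha_\Phi$ and an additive error $\beta_\Phi$, and we attain both to any fixed accuracy with polynomially many queries (Theorem 2). (iii) We prove that none of these guarantees can be improved. Doing better is NP-hard and, unconditionally, takes $e^{\Omega(n)}$ queries (Theorem 3 and Corollary 1).

Several ingredients have precedents. Repeated minimization against a frozen response comes from performative prediction [14], and our additive upper bound is a variant of the comparison of stable and optimal points made there. Convex potentials serve as surrogates for nonconvex objectives in [11], [15]. Our search procedure combines the perceptron potential argument with enumeration in the manner of [16]. The lower bounds use a hidden random direction [17] and a reduction related to the hardness of norm maximization over polytopes [18]. What is new is the exact threshold, together with methods and hard instances that meet at it.

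**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, $[t]_+=\max\{t,0\}$, and $f^*=\inf f$. The projection onto a closed convex set $C$ is $\Pi_C$, and $2\Pi_C-I$ is nonexpansive. The polar of a closed convex cone $N$ is $N^\circ$. By Moreau's decomposition, $x=\Pi_N[x]+\Pi_{N^\circ}[x]$ is the only way to write $x$ as a sum of orthogonal elements of $N$ and $N^\circ$. A *query* at $x$ returns $y_1(x),\dots,y_m(x)$.

## II. Assumptions and Algorithm Outline

This section states the assumptions and describes the main method. We call $T_i(x)\triangleq x-y_i(x)$ the *drift* of client $i$.

**Assumption 1.**

(i) The function $f_1$ is nonnegative, $\mu$-strongly convex, and $L_1$-smooth.

(ii) There are $c,\delta>0$ such that, for all $i\in[m]$ and $x,z\in\mathbb R^n$,

$$
\|T_i(z)-T_i(x)-c(z-x)\|\le\delta\|z-x\|. \tag{3}
$$

Condition (3) concerns each client separately, so it imposes no similarity between clients. It holds in three standard classes.

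**Lemma 1 (Client classes).** Let $Y_i(x)=Y_i$ be nonempty, closed, and convex. Then (3) holds in each of the following cases.

- **(G) General clients.** The function $h_i(x,\cdot)$ is smooth and $\mu_h$-strongly convex, and $\nabla_yh_i(\cdot,y)$ is $\delta\mu_h$-Lipschitz. Here $c=1$.
- **(P) Proximal clients.** We have $h_i(x,y)=\ell_i(y)+\frac12\|y-x\|^2$ with $\ell_i$ smooth and convex. Here $c=\delta=\frac12$.
- **(S) Unconstrained proximal clients.** As in (P), with $Y_i=\mathbb R^n$ and $\ell_i$ being $l$-strongly convex and $L$-smooth, $0\le l<L$. Here $c-\delta=\frac l{1+l}$ and $c+\delta=\frac L{1+L}$.

*Proof.* Let $\Delta$ denote differences between values at $z$ and at $x$. In (G), adding the two optimality conditions gives $\mu_h\|\Delta y\|^2\le\delta\mu_h\|\Delta x\|\|\Delta y\|$, which is (3).

For the other classes, note that (3) is equivalent to

$$
(\Delta T-(c-\delta)\Delta x)^\top((c+\delta)\Delta x-\Delta T)\ge0.
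$$

In (P), $T_i(x)$ is a subgradient at $y_i(x)$ of $\ell_i$ plus the indicator of $Y_i$, so $\Delta T^\top\Delta y\ge0$. In (S), $T_i(x)=\nabla\ell_i(y_i(x))$, so $(\Delta T-l\Delta y)^\top(L\Delta y-\Delta T)\ge0$ by [19, Theorem 2.1.12]. In both cases, substitute $\Delta y=\Delta x-\Delta T$. ∎

**Remark 1.** Class (G) is the lower-level assumption of [1] with fixed constraint sets. A proximal weight other than one reduces to (P) or (S) by rescaling $h_i$. Moving balls are treated in Section III through problem (2).

For the quadratic penalty, let $\alpha$ be the root in $(1,\infty)$ of

$$
\frac{\delta^2}{\alpha-1}-\frac{c^2}{\alpha}=\frac\mu\lambda. \tag{4}
$$

This root exists and is unique, because $\frac\mu\lambda\alpha(\alpha-1)+c^2(\alpha-1)-\delta^2\alpha$ is a convex quadratic that is negative at $1$. In class (P),

$$
\alpha=\frac{1+\sqrt{1+\lambda/\mu}}2 .
$$

The method never estimates a derivative of $y_i$. Put $\theta\triangleq1-c$ and $g_i(x)\triangleq y_i(x)-\theta x$, so that $g_i$ is $\delta$-Lipschitz by (3). The server freezes $g_i$ at its reported value. It accounts for the resulting error by softening the penalty to

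$$
f_2^\nu(x,y)\triangleq\min_w\Big\{f_2(x,w)+\frac\nu2\|w-y\|^2\Big\},
$$

with a weight $\nu$ specified below. For $\mathbf g=(g_1,\dots,g_m)\in(\mathbb R^n)^m$, define

$$
Q_{\mathbf g}(u)\triangleq f_1(u)+\frac1m\sum_{i=1}^m f_2^\nu(u,\theta u+g_i),\qquad \mathcal S(\mathbf g)\triangleq\arg\min_uQ_{\mathbf g}(u).
$$

**Assumption 2.**

(i) One of the following holds.

- (a) $f_2(x,y)=\frac\lambda2\|x-y\|^2$, and $\nu=\lambda/(\alpha-1)$.
- (b) $f_2$ is jointly convex and Lipschitz, with constant $L_2$ in $y$, and $\nu=\mu/\delta^2$.

(ii) Each $Y_i(x)=Y_i$ is nonempty, closed, and convex. Each $h_i(x,\cdot)$ is $\mu_h$-strongly convex and $L_h$-smooth. Client $i$ samples unbiased estimates $\nabla_y\tilde h_i(x,y,\zeta)$ of $\nabla_yh_i(x,y)$ with variance at most $\sigma^2$.

We use the parameters

$$
q\triangleq\sqrt{\frac{\nu\delta^2}{\mu+\nu\delta^2}},\qquad p\triangleq\frac{1+q}2,\qquad \Gamma\triangleq\frac{4L_h^2}{\mu_h^2},\qquad C_2\triangleq\sqrt\Gamma(|\theta|+\delta).
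$$

Client $i$ may choose any $H_i\ge\big(4C_2/(\delta(1-q))\big)^2$.

> **Algorithm 1: Softened-response FL**
>
> 1. The server chooses $\hat x_0$. For $r=0,\dots,R-1$, repeat steps 2–4.
> 2. The server sends $\hat x_r$ to the clients.
> 3. Client $i$ runs Algorithm 2 at $\hat x_r$ for $H_{i,r}=\lceil H_ip^{-2r}\rceil$ steps and reports the result $\hat y_{i,r}$.
> 4. With $\hat{\mathbf g}_r=(\hat y_{i,r}-\theta\hat x_r)_{i\in[m]}$, the server computes $\hat x_{r+1}$ such that $\mathbb E\|\hat x_{r+1}-\mathcal S(\hat{\mathbf g}_r)\|^2\le p^{2r}$.
> 5. Return $\hat x_R$.

> **Algorithm 2: $H$ local steps of client $i$ at $x$**
>
> 1. Start from a fixed point $y_i^0\in Y_i$.
> 2. For $t=0,\dots,H-1$, draw a fresh sample $\zeta_t$ and set $y_i^{t+1}=\Pi_{Y_i}\big[y_i^t-\frac2{\mu_h(t+\Gamma)}\nabla_y\tilde h_i(x,y_i^t,\zeta_t)\big]$.
> 3. Return $y_i^H$.

**Remark 2.** Step 4 is a strongly convex problem on the server's own data and needs no communication. In case (a), $f_2^\nu=\frac{\nu}{\lambda+\nu}f_2=f_2/\alpha$. The step then minimizes $f_1(u)+\frac\lambda{2\alpha}\|cu-\frac1m\sum_i\hat g_{i,r}\|^2$, so the server needs only the average report.

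## III. Convergence Analysis

We first analyze Algorithm 1 and then turn to general aggregation. On $(\mathbb R^n)^m$ we use the inner product $\langle\mathbf v,\mathbf v'\rangle=\frac1m\sum_iv_i^\top v_i'$ and its norm. The map $\mathbf g(x)\triangleq(g_i(x))_{i\in[m]}$ is then $\delta$-Lipschitz.

**Lemma 2 (The server's subproblem).** Let Assumptions 1 and 2(i) hold. Then, for all $\mathbf g$ and $\mathbf g'$:

(i) $Q_{\mathbf g}$ is $\nu\delta^2$-strongly convex.

(ii) $\|\mathcal S(\mathbf g)-\mathcal S(\mathbf g')\|\le\frac q\delta\|\mathbf g-\mathbf g'\|$.

*Proof.* Let $P(u,\mathbf v)\triangleq f_1(u)+\frac1m\sum_if_2(u,\theta u+v_i)$. Then

$$
Q_{\mathbf g}(u)=\min_{\mathbf v}\Big\{P(u,\mathbf v)+\frac\nu2\|\mathbf v-\mathbf g\|^2\Big\}. \tag{5}
$$

We claim that both of the functions

$$
P(u,\mathbf v)-\frac\mu2\|u\|^2\qquad\text{and}\qquad P(u,\mathbf v)+\frac\nu2\|\mathbf v\|^2-\frac{\nu\delta^2}2\|u\|^2 \tag{6}
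$$

are jointly convex. This is immediate for the first. In case (b) it follows for the second, since $\nu\delta^2=\mu$. In case (a) it suffices that the quadratic form

$$
\lambda\|cu-v\|^2+\nu\|v\|^2+(\mu-\nu\delta^2)\|u\|^2
$$

be nonnegative. Its minimum over $v$ is $(\lambda c^2/\alpha+\mu-\nu\delta^2)\|u\|^2$, which is zero by (4).

(i) By (5) and (6), $Q_{\mathbf g}(u)-\frac{\nu\delta^2}2\|u\|^2$ is a partial minimum of a jointly convex function. Hence it is convex.

(ii) The joint minimizer $(u,\mathbf v)$ of the expression in (5) has $u=\mathcal S(\mathbf g)$ and $(0,\nu(\mathbf g-\mathbf v))\in\partial P(u,\mathbf v)$. Let $\Delta$ denote differences between the quantities for $\mathbf g$ and $\mathbf g'$. Monotonicity of the subdifferentials of the two functions in (6) gives

$$
\nu\langle\Delta\mathbf g-\Delta\mathbf v,\Delta\mathbf v\rangle\ge\mu\|\Delta u\|^2,\qquad \nu\langle\Delta\mathbf g,\Delta\mathbf v\rangle\ge\nu\delta^2\|\Delta u\|^2 .
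$$

Adding these inequalities, we obtain

$$
(\mu+\nu\delta^2)\|\Delta u\|^2\le\nu\big(2\langle\Delta\mathbf g,\Delta\mathbf v\rangle-\|\Delta\mathbf v\|^2\big)\le\nu\|\Delta\mathbf g\|^2 . \qquad ∎
$$

Thus $x\mapsto\mathcal S(\mathbf g(x))$ is a contraction with factor $q<1$. Let $x^\dagger$ be its fixed point. The next result compares $x^\dagger$ with every other model.

**Proposition 1 (Global certificate).** Let Assumptions 1 and 2(i) hold. Then

$$
f_1(x^\dagger)+\frac1m\sum_{i=1}^mf_2^\nu(x^\dagger,y_i(x^\dagger))\le f^*. \tag{7}
$$

Consequently, $f(x^\dagger)\le\alpha f^*$ in case (a), and $f(x^\dagger)\le f^*+L_2^2\delta^2/(2\mu)$ in case (b).

*Proof.* Let $Q=Q_{\mathbf g(x^\dagger)}$. The left side of (7) is $Q(x^\dagger)$, and $x^\dagger$ minimizes $Q$. Fix any $z$. Apply Lemma 2(i), and then choose $\mathbf v=\mathbf g(z)$ in (5). Since $P(z,\mathbf g(z))=f(z)$, we get

$$
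Q(x^\dagger)+\frac{\nu\delta^2}2\|z-x^\dagger\|^2\le Q(z)\le f(z)+\frac\nu2\|\mathbf g(z)-\mathbf g(x^\dagger)\|^2\le f(z)+\frac{\nu\delta^2}2\|z-x^\dagger\|^2 .
$$

This proves (7). In case (a), use $f_2^\nu=f_2/\alpha$ and $f_1\ge0$. In case (b), use $f_2^\nu\ge f_2+\min_{t\ge0}(\frac\nu2t^2-L_2t)=f_2-L_2^2/(2\nu)$. ∎

We can now state the guarantees of the stochastic method.

**Theorem 1 (Rate and complexity for problem (1)).** Let Assumptions 1 and 2 hold, and run Algorithms 1 and 2.

(i) **[Error bound]** There is a constant $C_0$ such that $\mathbb E\|\hat x_r-x^\dagger\|^2\le C_0^2p^{2r}$ for all $r$. Almost surely, $\hat x_r\to x^\dagger$ and $\hat y_{i,r}\to y_i(x^\dagger)$ for every $i$.

(ii) **[Communication complexity]** After $R=\mathcal O\big((1+\nu\delta^2/\mu)\log(1/\epsilon)\big)$ rounds,

$$
\mathbb E f(\hat x_R)\le\alpha f^*+\epsilon\ \text{ in case (a)},\qquad \mathbb E f(\hat x_R)\le f^*+\frac{L_2^2\delta^2}{2\mu}+\epsilon\ \text{ in case (b)}.
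$$

(iii) **[Iteration complexity of client $i$]** These rounds take $\mathcal O(H_i\epsilon^{-2})$ local steps in total.

The constants depend on those in the assumptions, on the initial distances to $x^\dagger$ and $y_i(x^\dagger)$, and on $f_1(x^\dagger)$ and $f(x^\dagger)$. They do not otherwise depend on $n$ or $m$.

*Proof.* (i) For the stepsizes of Algorithm 2, the standard projected SGD bound [1, Proposition 1] gives

$$
\mathbb E\|y_i^H-y_i(x)\|^2\le\frac{8\sigma^2/\mu_h^2+\Gamma\|y_i^0-y_i(x)\|^2}{H}.
$$

Define

$$
E_r\triangleq\big(\mathbb E\|\hat x_r-x^\dagger\|^2\big)^{1/2},\qquad C_1\triangleq\frac{\sqrt8\,\sigma}{\mu_h}+\Big(\frac\Gamma m\sum_i\|y_i^0-y_i(x^\dagger)\|^2\Big)^{1/2}.
$$

Each $y_i$ is $(|\theta|+\delta)$-Lipschitz. Conditioning on $\hat x_r$ and applying Minkowski's inequality, we obtain

$$
\big(\mathbb E\|\hat{\mathbf g}_r-\mathbf g(\hat x_r)\|^2\big)^{1/2}\le\frac{\delta(1-q)}{4C_2}(C_1+C_2E_r)\,p^r. \tag{8}
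$$

Lemma 2(ii) and the accuracy of step 4 then give

$$
E_{r+1}\le\Big(q+\frac{1-q}4\Big)E_r+\Big(1+\frac{(1-q)C_1}{4C_2}\Big)p^r .
$$

Since $p=q+\frac{1-q}2$, induction yields $E_r\le C_0p^r$ with $C_0=\max\{E_0,\frac4{1-q}+\frac{C_1}{C_2}\}$. The mean squared errors here and in (8) are summable. Hence the squared errors are almost surely summable, and both limits follow.

(ii) Smoothness of $f_1$ and Lipschitz continuity of the $y_i$ give, in both cases,

$$
f(x)\le f(x^\dagger)+C\big(\|x-x^\dagger\|+\|x-x^\dagger\|^2\big)
$$

for a constant $C$. Therefore $\mathbb Ef(\hat x_R)\le f(x^\dagger)+\mathcal O(p^R)$. Now apply Proposition 1 and the bound $1-p\ge\frac{1-q^2}4=\frac\mu{4(\mu+\nu\delta^2)}$.

(iii) We may take $R$ with $p^R=\Theta(\epsilon)$. Then $\sum_{r<R}H_{i,r}=\mathcal O(H_ip^{-2R})=\mathcal O(H_i\epsilon^{-2})$. ∎

**Remark 3.** In class (P) with the quadratic penalty, $x^\dagger$ solves

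$$
\nabla f_1(x)+\frac\lambda{2\alpha}\bar T(x)=0,\qquad \bar T\triangleq\frac1m\sum_iT_i. \tag{9}
$$

So $x^\dagger$ minimizes the server's loss plus the convex Moreau-envelope objective of [4], taken with weight $\lambda/(2\alpha)$. It need not be stationary for $f$. Even so, Section IV shows that no efficient method has a better worst-case factor.

We turn to problem (2). From now on, $\Phi:\mathbb R_+^m\to\mathbb R_+$ is nondecreasing in each coordinate, locally Lipschitz, and not identically zero. It need not be convex.

This setting includes moving balls. Suppose that the unconstrained minimizer of the strongly convex function $h_i(x,\cdot)$ lies outside the ball of radius $\rho_i$ around $x$. Then the constrained minimizer lies on the boundary. Hence (1), with these balls and the quadratic penalty, is problem (2) for the *unconstrained* responses with

$$
\Phi(a)=\frac\lambda{2m}\sum_{i=1}^m\min\{a_i,\rho_i\}^2. \tag{10}
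$$

Taking $\rho_i=\infty$ gives the plain quadratic penalty.

**Definition 1.** For $a\in\mathbb R_+^m$ and $D\ge0$, let

$$
b_i(a,D)\triangleq\Big[\sqrt{a_i^2+c^2D^2}-\delta D\Big]_+,\qquad \underline\Phi(a)\triangleq\min_{D\ge0}\Big\{\frac\mu2D^2+\Phi(b(a,D))\Big\}.
$$

The *thresholds* of $\Phi$, which may be infinite, are

$$
\alpha_\Phi\triangleq\sup_{a:\,\Phi(a)>0}\frac{\Phi(a)}{\underline\Phi(a)},\qquad \beta_\Phi\triangleq\sup_a\big(\Phi(a)-\underline\Phi(a)\big).
$$

The number $b_i(a,D)$ is the smallest norm that (3) allows for a drift of norm $a_i$ after the model moves a distance $D$ orthogonally to that drift. Note that $\underline\Phi\le\Phi$, and that $\underline\Phi(a)>0$ whenever $\Phi(a)>0$. The next lemma shows that these thresholds recover the guarantees of Theorem 1.

**Lemma 3.**

(i) For $\Phi$ in (10), with any $\rho_i\in(0,\infty]$, we have $\alpha_\Phi=\alpha$.

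(ii) For $\Phi(a)=\frac{L_2}m\sum_ia_i$, we have $\beta_\Phi=L_2^2\delta^2/(2\mu)$.

*Proof.* (i) Write $b_i=b_i(a,D)$. By Young's inequality,

$$
a_i^2+c^2D^2\le(b_i+\delta D)^2\le\alpha b_i^2+\frac\alpha{\alpha-1}\delta^2D^2 .
$$

By (4), this says $a_i^2/\alpha\le b_i^2+\frac\mu\lambda D^2$. The inequality remains true when $a_i$ and $b_i$ are both truncated at $\rho_i$. Averaging over $i$ gives $\Phi\le\alpha\underline\Phi$.

For the converse, fix $D>0$ and set $a_i^2=\big(\frac{\alpha^2\delta^2}{(\alpha-1)^2}-c^2\big)D^2$, which is positive by (4). Then $b_i=\delta D/(\alpha-1)$, and both displayed inequalities are equalities. For small $D$ no truncation occurs, so $\Phi(a)=\alpha\underline\Phi(a)$.

(ii) Since $b_i\ge a_i-\delta D$, we have $\Phi-\underline\Phi\le\max_D(L_2\delta D-\frac\mu2D^2)=L_2^2\delta^2/(2\mu)$. This value is approached by taking $D=L_2\delta/\mu$ and letting every $a_i\to\infty$. ∎

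The following procedure attains the thresholds for every $\Phi$. It uses exact responses.

> **Algorithm 3: Search along drifts, with step length $\tau$**
>
> 1. Let $x_0=\arg\min f_1$, $B=\sqrt{2\Phi(d(x_0))/\mu}$, $K=\lfloor B^2/\tau^2\rfloor$, and $X_0=\{x_0\}$.
> 2. For $k=0,\dots,K$, query all points of $X_k$ in one round. Let $X_{k+1}$ consist of the points $x-\tau v/\|v\|$, where $x\in X_k$ and $v$ is a nonzero element of $V(x)\triangleq\{\nabla f_1(x),T_1(x),\dots,T_m(x)\}$.
> 3. Return a point $\hat x$ of $X_0\cup\dots\cup X_K$ with the smallest value of $f$.

**Theorem 2 (Guarantee for problem (2)).** Let Assumption 1 hold. Let $L_\Phi>0$ be a Lipschitz constant of $\Phi$, in the maximum norm, on $\prod_i[0,\,d_i(x_0)+(c+\delta)B+2c]$. Run Algorithm 3 with $\tau=\min\{1,\epsilon/(2L_1B+2cL_\Phi)\}$.

(i) **[Error bound]** Some queried point $x$ satisfies $f_1(x)+\underline\Phi(d(x))\le f^*+\epsilon$. Hence

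$$
f(\hat x)\le\min\{\alpha_\Phi(f^*+\epsilon),\ f^*+\beta_\Phi+\epsilon\}.
$$

(ii) **[Complexity]** The method uses $K+1=\mathcal O(\epsilon^{-2})$ rounds and at most $2(m+1)^K$ queries, in any dimension.

*Proof.* Part (ii) follows from $|X_k|\le(m+1)^k$.

For (i), let $z$ minimize $f$, which is continuous and coercive. Since $f_1(z)\le f(x_0)$, strong convexity gives $\|z-x_0\|\le B$. Call a point $x$ *settled* if

$$
v^\top(z-x)\ge-\tau\|v\|\qquad\text{for all }v\in V(x).
$$

If $x$ is not settled, a violating $v$ produces a successor $x'$ with

$$
\|z-x'\|^2=\|z-x\|^2+2\tau\frac{v^\top(z-x)}{\|v\|}+\tau^2<\|z-x\|^2-\tau^2 .
$$

Starting from $x_0$, this cannot happen $K+1$ times in a row. So some queried point $x$ is settled and has $D\triangleq\|z-x\|\le B$.

At this point $\|\nabla f_1(x)\|\le L_1\|x-x_0\|\le2L_1B$. Strong convexity therefore gives

$$
f_1(z)\ge f_1(x)+\frac\mu2D^2-2L_1B\tau. \tag{11}
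$$

Let $a=d(x)$ and $s_i=\sqrt{a_i^2+c^2D^2}$. Because $x$ is settled and $a_i\le s_i$,

$$
\|T_i(x)+c(z-x)\|^2\ge s_i^2-2c\tau a_i\ge s_i(s_i-2c\tau).
$$

Thus $\|T_i(x)+c(z-x)\|\ge s_i-2c\tau$. By (3), it follows that $b_i(a,D)\le d_i(z)+2c\tau$. Also $d_i(z)\le d_i(x_0)+(c+\delta)B$. Monotonicity and Lipschitz continuity of $\Phi$ now give

$$
\Phi(b(a,D))\le\Phi(d(z))+2cL_\Phi\tau .
$$

Combining this with (11) proves the first claim. The second follows from Definition 1 and $f_1\ge0$. ∎

## IV. Lower Bounds

We now show that the thresholds cannot be crossed. Each hard client is built from a convex cone. A single planted ray of the cone creates the orthogonal move of Definition 1, and this ray is hard to detect.

Throughout this section, fix one of the classes (G), (P), and (S). Its parameters and $\mu$ are taken to be rational, which matters only for NP-hardness.

**Lemma 4 (Conic clients).** Let $N$ be a closed convex cone and let $v\in\mathbb R^n$. The map

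$$
T(x)=v+cx+\delta'(2\Pi_N[x]-x)
$$

is the drift of a client in class (G) whenever $0\le\delta'\le\delta$, and of a client in class (P) or (S) when $\delta'=\delta$.

*Proof.* In (G), take $Y=\mathbb R^n$ and $h(x,y)=\frac12\|y-x+T(x)\|^2$. The map $x-T(x)$ is $\delta'$-Lipschitz, as required.

In (P), take $\ell(y)=v^\top y$ and $Y=N^\circ-v$. Then $y(x)=\Pi_Y[x-v]=\Pi_{N^\circ}[x]-v$, so the drift is $v+\Pi_N[x]$.

In (S), take

$$
\ell(y)=v^\top y+\frac l2\|y+v\|^2+\frac{L-l}2\operatorname{dist}^2(y+v,N^\circ).
$$

Let $w=\Pi_{N^\circ}[x]/(1+l)+\Pi_N[x]/(1+L)$. Moreau's decomposition gives $\Pi_N[w]=\Pi_N[x]/(1+L)$. For $y=w-v$ we then have

$$
\nabla\ell(y)+y=(1+l)w+(L-l)\Pi_N[w]=x .
$$

So $y(x)=w-v$, and the drift is $v+(c-\delta)\Pi_{N^\circ}[x]+(c+\delta)\Pi_N[x]=T(x)$. ∎

Let $W$ be a subspace of $\mathbb R^n$, write $x_W=\Pi_W[x]$, and let $e$ be a unit vector orthogonal to $W$. Given closed convex cones $N_1,\dots,N_m$, consider the instance of (2) with

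$$
f_1(x)=\frac\mu2\|x_W\|^2+\frac{L_1}2\|x-x_W\|^2,\qquad T_i(x)=\tilde a_ie+cx+\delta_i(2\Pi_{N_i}[x]-x). \tag{12}
$$

**Lemma 5 (Gap).** Fix $\Phi$, $a\in\mathbb R_+^m$, and $\epsilon>0$. There are rational numbers $\tilde a_i>0$, $\gamma_i>1$, $L_1\ge\mu$, $\omega\in(0,1/\max_i\gamma_i]$, and $\delta_i$ as permitted by Lemma 4, such that the following hold for all choices of $n$, $W$, $e$, and $N_i$.

(i) If a unit vector $u\in W$ satisfies $u-\gamma_ie\in N_i$ and $\gamma_iu+e\in N_i^\circ$ for all $i$, then $f^*\le\underline\Phi(a)+\epsilon$.

(ii) If $\|\xi_W\|\le\omega\|\xi\|$ for all $\xi\in N_1\cup\dots\cup N_m$, then $f^*\ge\Phi(a)-\epsilon$.

*Proof.* (i) By continuity, we can choose $D>0$ and rational $\tilde a_i>a_i$ such that

$$
\frac\mu2D^2+\Phi(b(\tilde a,D))<\underline\Phi(a)+\epsilon .
$$

Set

$$
s_i=\sqrt{\tilde a_i^2+c^2D^2},\qquad \gamma_i=\sqrt{\frac{s_i+cD}{s_i-cD}}>1,\qquad \delta_i=\min\Big\{\delta,\frac{s_i}D\Big\}.
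$$

In classes (P) and (S) we have $c\ge\delta$, so $\delta_i=\delta$ there.

The identity

$$
u=\frac{u-\gamma_ie}{1+\gamma_i^2}+\frac{\gamma_i(\gamma_iu+e)}{1+\gamma_i^2}
$$

writes $u$ as a sum of orthogonal elements of $N_i$ and $N_i^\circ$. The first term is therefore $\Pi_{N_i}[u]$, and

$$
2\Pi_{N_i}[u]-u=\frac{(1-\gamma_i^2)u-2\gamma_ie}{1+\gamma_i^2}=-\frac{cDu+\tilde a_ie}{s_i}.
$$

It follows that $T_i(Du)=(1-\delta_iD/s_i)(\tilde a_ie+cDu)$. This vector has norm $s_i-\delta_iD=b_i(\tilde a,D)$. Hence $f(Du)<\underline\Phi(a)+\epsilon$.

Under the hypothesis of (i), with $\tilde a$ and $D$ fixed, $f(Du)$ is a continuous function of the $\gamma_i$ and $\delta_i$ alone. We may therefore replace those that are irrational by nearby permitted rationals and keep the strict inequality.

(ii) Let $\xi=\Pi_{N_i}[x_W]$. Then $\|\xi\|^2=x_W^\top\xi\le\omega\|x_W\|\|\xi\|$, so $\|\xi\|\le\omega\|x_W\|$. Hence $e^\top T_i(x_W)\ge a_i-2\delta\omega\|x_W\|$. Since $T_i$ is $(c+\delta)$-Lipschitz,

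$$
d_i(x)\ge e^\top T_i(x)\ge a_i-2\delta\omega\|x_W\|-(c+\delta)\|x-x_W\|. \tag{13}
$$

If $f_1(x)>\Phi(a)$, then $f(x)>\Phi(a)$. Otherwise (13) gives

$$
d_i(x)\ge a_i-\sqrt{2\Phi(a)}\,\Big(\frac{2\delta\omega}{\sqrt\mu}+\frac{c+\delta}{\sqrt{L_1}}\Big).
$$

For small $\omega$ and large $L_1$, monotonicity and continuity of $\Phi$ give $\Phi(d(x))\ge\Phi(a)-\epsilon$. ∎

The NP-hardness proof also needs the following lemma, which is proved in the appendix.

**Lemma 6.** Fix a rational $t\in(0,1]$. Given a rational matrix $A$ and a perfect square $k$, it is NP-hard to distinguish the following cases.

- **Yes:** $A\chi=0$ for some zero-one vector $\chi$ with exactly $k$ ones.
- **No:** every $w\ge0$ satisfies $\|w\|\le\max\big\{2\sqrt{t/k}\;\mathbf 1^\top w,\ \frac{2k}t\|Aw\|\big\}$.

**Theorem 3 (Lower bounds for problem (2)).** Fix $m$, $\Phi$, $a\in\mathbb R_+^m$, and $\epsilon>0$. There are constants $L_1$ and $\omega>0$ such that the following hold for instances that satisfy Assumption 1, have clients in the fixed class, and have a known quadratic $f_1$.

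(i) **[NP-hardness]** It is NP-hard to distinguish $f^*\le\underline\Phi(a)+\epsilon$ from $f^*\ge\Phi(a)-\epsilon$. In class (P), this holds with linear losses $\ell_i$ and sets $Y_i$ given by explicit linear inequalities.

(ii) **[Query complexity]** For every $n\ge3$ there is a distribution over instances, all with $f^*\le\underline\Phi(a)+\epsilon$, on which the output $\hat x$ of any randomized algorithm making $J$ queries satisfies

$$
\mathbb P\big(f(\hat x)<\Phi(a)-\epsilon\big)\le(J+1)\exp\big(-(n-1)\omega^2/2\big).
$$

*Proof.* We use (12) with the constants of Lemma 5.

(i) Take $(A,k)$ from Lemma 6 with $t=\omega^2/4$, and put $M=2k/(t\omega)$. Split the coordinates of $\mathbb R^n$ into three blocks: one for the columns of $A$, one for its rows, and one final coordinate. Let $W$ be the first block and $e$ the last unit vector. Define

$$
N_i=\Big\{\Big(w,\ MAw,\ -\frac{\gamma_i}{\sqrt k}\mathbf 1^\top w\Big):w\ge0\Big\}.
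$$

This cone has one rational generator for each column of $A$. So it is closed, and $N_i^\circ$ is described by one inequality per column. The instance is computable in polynomial time.

In the Yes case, let $u=(\chi/\sqrt k,0,0)$. Choosing $w=\chi/\sqrt k$ shows that $u-\gamma_ie\in N_i$. For the element $\xi\in N_i$ generated by any $w\ge0$,

$$
(\gamma_iu+e)^\top\xi=\frac{\gamma_i}{\sqrt k}(\chi-\mathbf 1)^\top w\le0 .
$$

Thus $\gamma_iu+e\in N_i^\circ$, and Lemma 5(i) applies.

In the No case, the same element $\xi$ satisfies $\mathbf 1^\top w/\sqrt k\le\|\xi\|$ and $\|Aw\|\le\|\xi\|/M$. Therefore

$$
\|\xi_W\|=\|w\|\le\max\Big\{2\sqrt t,\ \frac{2k}{tM}\Big\}\|\xi\|=\omega\|\xi\| ,
$$

and Lemma 5(ii) applies.

(ii) Let $W=e^\perp$, and consider the circular cone and its polar

$$
N_0=\{w-se:w\in W,\ \|w\|\le\omega s\},\qquad N_0^\circ=\{v+te:v\in W,\ t\ge\omega\|v\|\}.
$$

The *null instance* has $N_i=N_0$ for all $i$. By Lemma 5(ii), its objective is at least $\Phi(a)-\epsilon$ everywhere.

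For the *planted instance*, draw $u$ uniformly from the unit sphere of $W$. Let $N_i$ be the closed convex cone generated by $N_0$ and $u-\gamma_ie$. The vector $\gamma_iu+e$ lies in $N_0^\circ$ because $\omega\gamma_i\le1$, and it is orthogonal to $u-\gamma_ie$. So it lies in $N_i^\circ$, and Lemma 5(i) gives $f^*\le\underline\Phi(a)+\epsilon$.

Fix the algorithm's randomness and run it on the null instance. Let $x^1,\dots,x^J$ be its queries and $x^{J+1}$ its output. These points do not depend on $u$. Write $\Pi_{N_0^\circ}[x^j]=v_j+t_je$ with $v_j\in W$.

If $u^\top v_j\le\omega\|v_j\|$, then for every $i$,

$$
(v_j+t_je)^\top(u-\gamma_ie)\le\omega\|v_j\|-t_j\le0 .
$$

In that case the Moreau decomposition of $x^j$ for $N_0$ is also its decomposition for $N_i$. The two instances then have the same responses at $x^j$.

The spherical cap bound [20, Lemma 2.2] gives $\mathbb P(u^\top v_j>\omega\|v_j\|)\le\exp(-(n-1)\omega^2/2)$. Outside the union of these $J+1$ events, the two runs coincide by induction. Their outputs then have the same objective value, which is at least $\Phi(a)-\epsilon$. Averaging over the algorithm's randomness completes the proof. ∎

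**Remark 4.** For the clients of Lemma 4, a value of $h_i$, a gradient $\nabla_yh_i$, or a projection onto $Y_i$ is determined by one projection onto $N_i$. The query bound therefore holds for these oracles too. The constants $B$, $L_1$, and $L_\Phi$ of the hard instances do not depend on $n$. On the same instances, Algorithm 3 thus needs a number of queries that does not depend on $n$.

Combining the upper and lower bounds gives the exact thresholds. Call a guarantee *intractable* if meeting it is NP-hard and takes $e^{\Omega(n)}$ queries, even when a sufficiently small constant additive error is also allowed.

**Corollary 1 (Exact thresholds).** In each of the classes (G), (P), and (S), and for every $m\ge1$:

(i) For every $\Phi$, each factor below $\alpha_\Phi$ and each additive error below $\beta_\Phi$ is intractable.

(ii) For problem (1) with the quadratic penalty, each factor below $\alpha$ is intractable. For otherwise unconstrained clients of class (G) or (S), the threshold remains $\alpha$ under moving balls of any positive radii.

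(iii) For problem (1) with $f_2(x,y)=L_2\|x-y\|$, each additive error below $L_2^2\delta^2/(2\mu)$ is intractable.

*Proof.* Given $\alpha'<\alpha_\Phi$, choose $a$ and $\epsilon$ with $\alpha'(\underline\Phi(a)+\epsilon)+2\epsilon<\Phi(a)-\epsilon$, and apply Theorem 3. A point meeting the guarantee would decide the gap problem, since the responses of the hard instances are computed by convex quadratic programming. The additive case is the same. Parts (ii) and (iii) follow from Lemma 3 and Theorem 2. For the statement on balls, note that the clients of Lemma 4 are unconstrained in classes (G) and (S). ∎

Our last result isolates the role of heterogeneity. With a perfectly conditioned server, identical clients admit factor $2$ for every $\lambda$. Heterogeneous clients force the factor $\alpha\sim\frac12\sqrt{\lambda/\mu}$.

**Proposition 2 (The cost of heterogeneity).** Consider class (P) with the quadratic penalty, under Assumption 1.

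(i) If $\frac1m\sum_i\|T_i(x^\dagger)\|^2\le\Lambda\|\bar T(x^\dagger)\|^2$, then $f(x^\dagger)\le(1+\Lambda L_1/\mu)f^*$. Identical clients satisfy this with $\Lambda=1$.

(ii) Each factor below $\alpha$ remains NP-hard when $f_1(x)=\frac\mu2\|x\|^2$ and $m$ is a sufficiently large constant.

*Proof.* (i) By (7), (9), and the identity $4\alpha(\alpha-1)=\lambda/\mu$,

$$
f(x^\dagger)-f^*\le\Big(1-\frac1\alpha\Big)\frac{\lambda\Lambda}2\|\bar T(x^\dagger)\|^2=\frac\Lambda{2\mu}\|\nabla f_1(x^\dagger)\|^2 .
$$

Since $f_1$ is nonnegative and smooth, $\|\nabla f_1(x^\dagger)\|^2\le2L_1f_1(x^\dagger)$. Finally, $f_1(x^\dagger)\le f^*$ by (7).

(ii) Start from the one-client instance of Theorem 3(i), with $\Phi(a)=\frac\lambda2a^2$ and $a>0$ such that $\Phi(a)=\alpha\underline\Phi(a)$. Replace $W^\perp$ by $m$ mutually orthogonal copies. Give client $i$ the vector $e$ and the cone built on $W$ and the $i$th copy, and set $f_1=\frac\mu2\|\cdot\|^2$. In the Yes case, $f(Du)$ is unchanged.

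In the No case, let $x^{(i)}$ be the component of $x$ in the $i$th copy. The component of $T_i(x)$ along the $i$th copy of $e$ depends only on $x_W+x^{(i)}$. So (13) holds with $\|x^{(i)}\|$ in place of $\|x-x_W\|$. Since $\frac1m\sum_i\|x^{(i)}\|\le\|x\|/\sqrt m$, Jensen's inequality gives

$$
\frac1m\sum_id_i(x)^2\ge\Big[a-\Big(2\delta\omega+\frac{c+\delta}{\sqrt m}\Big)\|x\|\Big]_+^2 .
$$

Only points with $\|x\|^2\le\lambda a^2/\mu$ can have $f(x)\le\Phi(a)$. Hence $f^*\ge\Phi(a)-\epsilon$ for small $\omega$ and large $m$. ∎

## V. Concluding Remarks

We have determined how closely hierarchical FL with a strongly convex server loss can be solved to global optimality. For the quadratic penalty, the threshold is the root of (4), and a linearly convergent method attains it without differentiating the clients' responses. For general aggregation, including moving balls, the threshold is given by Definition 1. In class (P) the threshold tends to infinity as $\mu\to0$, so every constant factor is NP-hard when the server loss is merely convex.

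The results are worst-case statements about the training objective. They do not address test accuracy, and a local method started at $x^\dagger$ may improve on it for a particular instance. Algorithm 3 assumes exact responses, and its cost is exponential in $\epsilon^{-2}$. Whether the moving-ball threshold can be reached in time polynomial in both $m$ and $1/\epsilon$ remains open.

## VI. Appendix

**Proof of Lemma 6.** A Label Cover instance consists of a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, finite alphabets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal V}$, and a map $\pi_{uv}:\Sigma_{\mathcal V}\to\Sigma_{\mathcal U}$ for each edge $(u,v)$. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $v$ to the label of $u$.

The PCP theorem and parallel repetition [21], [22] give the following. For each $\varsigma>0$ there are alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\varsigma$ can be. Take $\varsigma=t^2/8$. Replacing the instance by $|\mathcal V|$ disjoint copies, we may assume that $k\triangleq|\mathcal V|$ is a perfect square.

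Index $w$ by $\mathcal V\times\Sigma_{\mathcal V}$, and put $\bar w=\mathbf 1^\top w/k$. For an edge $(u,v)$ and a label $j'\in\Sigma_{\mathcal U}$, let

$$
w^{uv}_{j'}=\sum_{j:\,\pi_{uv}(j)=j'}w_{v,j}.
$$

Define $A$ so that $Aw$ lists the following numbers:

- $\sum_jw_{v,j}-\bar w$, for every $v\in\mathcal V$;
- $w^{uv}_{j'}-w^{uv'}_{j'}$, for every $j'$ and every two edges $(u,v)$ and $(u,v')$.

If a labeling satisfies all edges, the indicator vector $\chi$ of its labels on $\mathcal V$ has $k$ ones and satisfies $A\chi=0$.

Now suppose that no labeling satisfies more than a fraction $\varsigma$ of the edges, and let $w\ge0$. If $\|Aw\|\ge t\bar w/2$, then $\|w\|\le k\bar w\le\frac{2k}t\|Aw\|$, as required. Otherwise, scale $w$ so that $\bar w=1$. Every entry of $Aw$ is then smaller than $t/2$ in absolute value. In particular, $\sum_jw_{v,j}\le2$ for all $v$.

Call $v$ *heavy* if $w_{v,j}\ge t$ for some $j$, and give $v$ such a label $j$. For each $u$, fix a neighbor $v_u$ and let

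$$
\mathcal L_u=\{j':w^{uv_u}_{j'}\ge t/2\}.
$$

This set has at most $4/t$ elements. Give $u$ a uniformly random label from $\mathcal L_u$ when it is nonempty, and assign all remaining labels arbitrarily.

Let $(u,v)$ be an edge where $v$ is heavy with label $j$. Then $w^{uv}_{\pi_{uv}(j)}\ge t$, so $\pi_{uv}(j)\in\mathcal L_u$. The edge is therefore satisfied with probability at least $t/4$. By regularity, the fraction of heavy vertices is at most $4\varsigma/t=t/2$.

A heavy vertex contributes at most $4$ to $\|w\|^2$, and any other vertex contributes at most $2t$. Thus $\|w\|^2\le4tk$. Since $\mathbf 1^\top w=k$, this is the bound $\|w\|\le2\sqrt{t/k}\;\mathbf 1^\top w$. ∎

**An example of an arbitrarily poor stationary point.** Let $n=m=2$, $f_1(x)=\frac12\|x\|^2$, and use the quadratic penalty with $\lambda=20$. Take two clients of class (P), indexed by $\pm$, with

$$
\ell_\pm(y)=2y_1\pm6y_2,\qquad Y_\pm=\{y:\ y_1\pm3y_2\ge0,\ \ y_1\mp y_2\le22\}.
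$$

The origin minimizes the server's loss and both constrained client losses. Hence $y_\pm(0)=0$ and $f^*=f(0)=0$.

At $\bar x=(20,0)$, the responses are $y_\pm=(17,\mp5)$. Only the second constraint is active, and its multiplier is positive. Near $\bar x$ we therefore have

$$
T_\pm(x)=\big(2+t_\pm,\ \pm(6-t_\pm)\big),\qquad t_\pm=\frac{x_1\mp x_2-18}2 .
$$

Substituting gives $f(x)=540+\frac{11}2\|x-\bar x\|^2$ near $\bar x$. So $\bar x$ is a strict local minimizer with an infinite approximation ratio. For all small $\eta$, spherical smoothing changes $f$ near $\bar x$ only by a constant. Thus $\bar x$ meets the stationarity criterion of [1] exactly. By Proposition 1 and Theorem 1, Algorithm 1 converges to the origin from every starting point.
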